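# An Elementary Proof of Coverage for Interquartile Mean Confidence Intervals

Claude

*Autonomous unpublished manuscript*

## Summary

Burushkina & Thomas (2026) gave a high-confidence lower bound on the interquartile mean (IQM) from independent and identically distributed (i.i.d.) samples of a distribution bounded from below. Their proof combines a case analysis of quartiles with the sharp Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, which they cite. This paper proves the same theorem from first principles, including the DKW inequality.

## Contribution(s)

1. This paper proves the one-sided DKW inequality for i.i.d. samples, with the sharp constant, by comparing the volumes of two cubes and applying one inequality from calculus. The proof uses no martingale, maximal inequality, or saddle-point argument.

   **Context:** The inequality is due to Massart (1990) and, for all confidence levels, Reeve (2024). The weights in our comparison are those of Reeve's martingale. Our contribution is the volume argument and a closed-form choice of its parameter. Section 3 explains the limits of our comparison with Le Boudec (2026).

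2. This paper deduces the bound of Burushkina & Thomas, for i.i.d. samples bounded from below and every failure probability $\delta\in(0,1)$, from a single identity for the IQM. The identity also gives their upper bound for samples bounded from above.

   **Context:** They state these bounds for $\delta\le 1/2$. The identity is a standard representation of a trimmed mean, and the monotonicity it implies is known (Snell et al., 2023).

## Abstract

We give a short, self-contained proof that the lower confidence bound of Burushkina & Thomas (2026) on the interquartile mean has guaranteed coverage. As in their theorem, the samples are i.i.d. with a known lower bound on their support, and their distribution is otherwise arbitrary. The sharp Dvoretzky–Kiefer–Wolfowitz inequality, on which the theorem rests, is proved here by comparing the volumes of two cubes.

## 1 Introduction

Reinforcement learning experiments are often summarized by the IQM (Agarwal et al., 2021). Burushkina & Thomas (2026) showed how to attach finite-sample confidence bounds to it. For i.i.d. samples bounded from below, they raise the empirical distribution function by $\sqrt{\ln(1/\delta)/(2n)}$ and take the IQM of the result. Their main theorem (their Theorem 2) says that this number is at most the true IQM with probability at least $1-\delta$. Its proof has two parts.

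First, raising a distribution function must not increase its IQM. They show this by splitting a difference of IQMs into three terms and considering the possible orderings of four quartiles. A different formula for the IQM makes that analysis unnecessary.

Second, the raised function must lie above the true one with probability at least $1-\delta$. This is the sharp one-sided DKW inequality. Once the first part is streamlined, nearly all of the difficulty lies here, so we prove the inequality rather than cite it.

**Summary of contributions (in order of presentation).** (Contribution 2) Section 4 gives the formula for the IQM, and Section 5 derives the confidence bounds. (Contribution 1) Section 6 proves the DKW inequality.

## 2 Background and Notation

**Distribution functions.** For a cumulative distribution function (CDF) $H$, the quartiles are $Q_1(H):=\min\{x:H(x)\ge 1/4\}$ and $Q_3(H):=\min\{x:H(x)\ge 3/4\}$. We write $\mathcal F_{[a,\infty)}$ for the CDFs supported in $[a,\infty)$, and define $\mathcal F_{(-\infty,b]}$ and $\mathcal F_{[a,b]}$ in the same way. Atoms are allowed throughout.

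**Samples.** The variables $X_1,\dots,X_n$, with $n\ge1$, are i.i.d. with CDF $F$. Their order statistics are $Z_1\le\dots\le Z_n$, and their empirical CDF is $F_n(x):=\frac1n\#\{i:X_i\le x\}$.

## 3 Related Work

**Confidence bounds from a band on the CDF.** The method goes back to Anderson (1969). Snell et al. (2023) apply it to weighted averages of the quantile function, which they show to be monotone in the CDF. The IQM is such an average, so their result combined with the DKW inequality already gives a shorter route than that of Burushkina & Thomas. That route still takes the band as given.

**Proofs of the DKW inequality.** Dvoretzky et al. (1956) proved the inequality with an unspecified constant. Massart (1990) obtained the sharp constant by a long analytic argument, with the one-sided form stated for $\delta\le1/2$.

Reeve (2024) removed this restriction with a much shorter proof, which also gives stronger local bounds. He applies Doob's inequality to the reverse martingale $(1+\lambda)^{-n}(1+\lambda/F(x))^{nF_n(x)}$. He then selects $\lambda$ as part of a saddle point, found using concavity, an implicit function lemma, and the intermediate value theorem. His argument is the closest predecessor of Section 6 that we have read.

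Le Boudec (2026) announces a further simplification. Only part of the abstract of that preprint was available to us. We have therefore not verified that our argument is simpler than his, and we cannot exclude overlap.

**Ideas we reuse.** Inequality (3) below is an elementary counterpart of stopping Reeve's martingale, and the convexity in Lemma 2 plays the role of his concavity. Sorting samples by their first crossing of a line is the classical way to obtain the exact one-sided Kolmogorov–Smirnov distribution (Smirnov, 1944; Birnbaum & Tingey, 1951). The last step of Lemma 2 is the usual proof of the lemma of Hoeffding (1963).

## 4 IQM as a Parameter of a Distribution

We use the definition of Burushkina & Thomas.

**Definition 1 (IQM).** For a CDF $H$ with quartiles $Q_1$ and $Q_3$,
$$\operatorname{IQM}(H):=2\left(\frac34Q_3-\frac14Q_1-\int_{Q_1}^{Q_3}H(x)\,dx\right).$$

Their Figure 1 pictures this as the mean of a clipped and rescaled CDF. Writing that picture as a formula removes the quartiles from the expression. Let $\psi(y):=\min\{1,\max\{0,2y-\tfrac12\}\}$.

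**Lemma 1.** *For every CDF $H$ and all sufficiently large $R$,*
$$\operatorname{IQM}(H)=R-\int_{-R}^{R}\psi(H(x))\,dx. \tag{1}$$
*In particular, if two CDFs satisfy $F\le G$ everywhere, then $\operatorname{IQM}(F)\ge\operatorname{IQM}(G)$.*

*Proof.* Take $R\ge\max\{|Q_1|,|Q_3|\}$. The integrand is $0$ for $x<Q_1$, is $2H(x)-\frac12$ on $[Q_1,Q_3)$, and is $1$ for $x\ge Q_3$. The right side of (1) is therefore $Q_3+\frac12(Q_3-Q_1)-2\int_{Q_1}^{Q_3}H(x)\,dx=\operatorname{IQM}(H)$. The last claim holds because $\psi$ is non-decreasing. □

## 5 Confidence Intervals for the IQM

### 5.1 High-Confidence Lower Bound on IQM

The following is Theorem 2 of Burushkina & Thomas, with the range of $\delta$ enlarged from $(0,1/2]$ to $(0,1)$.

**Theorem 1 (High-Confidence Lower Bound on IQM).** *Let $Z_1\le\dots\le Z_n$ be the order statistics of $n\ge1$ i.i.d. samples with CDF $F\in\mathcal F_{[a,\infty)}$, and put $Z_0:=a$. For $\delta\in(0,1)$, let $\varepsilon:=\sqrt{\ln(1/\delta)/(2n)}$ and*
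$$\alpha:=\min\{Z_j:0\le j\le n,\ F_n(Z_j)+\varepsilon\ge\tfrac14\},\qquad \beta:=\min\{Z_j:0\le j\le n,\ F_n(Z_j)+\varepsilon\ge\tfrac34\}.$$
*Let $q_\alpha$ and $q_\beta$ be the largest indices in $\{0,\dots,n\}$ with $Z_{q_\alpha}=\alpha$ and $Z_{q_\beta}=\beta$, and set*
$$L_{1-\delta}:=2\left(\frac34\beta-\frac14\alpha-\sum_{i=q_\alpha}^{q_\beta-1}(Z_{i+1}-Z_i)\min\Big\{1,\frac in+\varepsilon\Big\}\right).$$
*Then $\Pr\big(\operatorname{IQM}(F)\ge L_{1-\delta}\big)\ge1-\delta$.*

### 5.2 Proof of Theorem 1

We use the following inequality, which is proved in Section 6.

**Property 1 (One-Sided DKW Inequality).** *For $n\ge1$ i.i.d. samples with any CDF $F$, and any $\varepsilon>0$,*
$$\Pr\big(\exists x\in\mathbb R:\ F(x)>F_n(x)+\varepsilon\big)\le e^{-2n\varepsilon^2}.$$

Define a CDF $G$ by $G(x):=0$ for $x<a$ and $G(x):=\min\{1,F_n(x)+\varepsilon\}$ for $x\ge a$. Since $F$ vanishes below $a$ and $e^{-2n\varepsilon^2}=\delta$, Property 1 gives $F\le G$ everywhere with probability at least $1-\delta$. On that event, $\operatorname{IQM}(F)\ge\operatorname{IQM}(G)$ by Lemma 1.

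**Expression for the bound.** Almost surely $Z_0\le Z_1$. Then $G$ jumps only at $Z_0,\dots,Z_n$, so its quartiles are $\alpha$ and $\beta$. The intervals $[Z_i,Z_{i+1})$ with $q_\alpha\le i<q_\beta$ partition $[\alpha,\beta)$, with ties giving empty intervals. On the interval indexed by $i$, $G$ equals $\min\{1,i/n+\varepsilon\}$. Definition 1 now gives $\operatorname{IQM}(G)=L_{1-\delta}$. □

### 5.3 High-Confidence Upper Bound on IQM

If $X$ has CDF $F$, the CDF of $-X$ equals $1-F(-x)$ outside a countable set. Since $\psi(1-y)=1-\psi(y)$, identity (1) shows that negating a random variable negates its IQM.

For $F\in\mathcal F_{(-\infty,b]}$ and $\delta\in(0,1)$, let $U_{1-\delta}$ be the negative of the bound in Theorem 1 computed from $-X_1,\dots,-X_n$ with $a=-b$. Then $\Pr\big(\operatorname{IQM}(F)\le U_{1-\delta}\big)\ge1-\delta$. This recovers Theorem 3 of Burushkina & Thomas.

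### 5.4 Two-Sided Confidence Interval for IQM

For $F\in\mathcal F_{[a,b]}$ and $\delta\in(0,1]$, the union bound gives $\Pr\big(L_{1-\delta/2}\le\operatorname{IQM}(F)\le U_{1-\delta/2}\big)\ge1-\delta$.

## 6 Bounding the CDF by Comparing Volumes

**Main idea:** The failure event is covered by disjoint pieces of the cube $[0,1]^n$. Enlarging the cube to $[0,1+\lambda]^n$ enlarges each piece by an explicit factor and keeps the pieces disjoint. For a suitable $\lambda$, every piece grows at least $e^{2n\varepsilon^2}$ times as much as the cube does. The pieces therefore had total volume at most $e^{-2n\varepsilon^2}$ to begin with.

The next lemma supplies $\lambda$.

**Lemma 2.** *For every $\varepsilon>0$ there is a $\lambda>0$ such that, for all $t>0$,*
$$(t+\varepsilon)\ln(1+\lambda/t)\ \ge\ \ln(1+\lambda)+2\varepsilon^2. \tag{2}$$

*Proof.* For $s>0$, the function $g(s):=s/(e^s-1)$ satisfies
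$$g'(s)=\frac{e^s(1-s-e^{-s})}{(e^s-1)^2}<0,\qquad g''(s)=\frac{e^s(e^s+1)\big(s-2\tanh(s/2)\big)}{(e^s-1)^3}>0.$$
Put $h:=4\varepsilon$ and $\lambda:=-\varepsilon/g'(h)>0$. With $s:=\ln(1+\lambda/t)$, the left side of (2) equals $\varepsilon s+\lambda g(s)$. This function of $s$ is convex, and its derivative vanishes at $s=h$. It is therefore at least
$$\varepsilon h+\lambda g(h)=4\varepsilon^2+ph,\qquad\text{where } p:=\lambda/(e^h-1).$$

For $r\ge0$, let $\varphi(r):=\ln\big(1+p(e^r-1)\big)$. Then $\varphi(0)=0$, $\varphi'(0)=p$, and $\varphi''=\varphi'(1-\varphi')\le\frac14$. Hence $\ln(1+\lambda)=\varphi(h)\le ph+h^2/8=ph+2\varepsilon^2$. Combining the two bounds proves (2). □

*Proof of Property 1.* Put $u_k:=\varepsilon+k/n$ and $K:=\{k\in\{0,\dots,n\}:u_k<1\}$. For $v\in[0,\infty)^n$, define
$$N_v(u):=\#\{i:v_i\le u\},\qquad \kappa(v):=\min\{k\in\{0,\dots,n\}:N_v(u_k)\le k\}.$$
The minimum exists because $k=n$ qualifies.

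**Covering the failure event.** We may take $X_i=\min\{x:F(x)\ge V_i\}$, where $V=(V_1,\dots,V_n)$ is uniform on $(0,1)^n$. Then $X_i\le x$ exactly when $V_i\le F(x)$, so $nF_n(x)=N_V(F(x))$.

Suppose that $F(x)>F_n(x)+\varepsilon$ for some $x$, and let $k:=nF_n(x)$. Then $u_k<F(x)\le1$, and so $N_V(u_k)\le k$. Thus $\kappa(V)\le k$, which gives $\kappa(V)\in K$. It suffices to bound $\sum_{k\in K}p_k$, where $p_k:=\Pr(\kappa(V)=k)$.

**Volume of one piece.** If $\kappa(v)=k$, then exactly $k$ coordinates of $v$ are at most $u_k$. This is immediate for $k=0$. For $k\ge1$ it follows from $k-1<N_v(u_{k-1})\le N_v(u_k)\le k$.

The other $n-k$ coordinates can be moved freely within $(u_k,\infty)$ without changing $\kappa(v)$, since they are not counted at $u_0,\dots,u_k$. By Fubini's theorem, for every $c>u_k$,
$$\operatorname{vol}\{v\in[0,c]^n:\kappa(v)=k\}=C_k\,(c-u_k)^{n-k},$$
where $C_k$ does not depend on $c$.

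**Comparing the cubes.** For $k\in K$, let $t_k:=1-u_k>0$, so that $n-k=n(t_k+\varepsilon)$. Taking $c=1$ gives $p_k=C_kt_k^{\,n-k}$. Now take $c=1+\lambda$, with $\lambda$ from Lemma 2. The pieces are disjoint subsets of $[0,1+\lambda]^n$, so
$$(1+\lambda)^n\ \ge\ \sum_{k\in K}C_k(t_k+\lambda)^{n-k}\ =\ \sum_{k\in K}p_k\Big(1+\frac{\lambda}{t_k}\Big)^{n(t_k+\varepsilon)}. \tag{3}$$
By (2), the right side is at least $(1+\lambda)^ne^{2n\varepsilon^2}\sum_{k\in K}p_k$. Hence $\sum_{k\in K}p_k\le e^{-2n\varepsilon^2}$. □

## 7 Discussion

The proof of Theorem 1 is complete without any outside result beyond elementary calculus and probability. Identity (1) replaces the decomposition and case analysis in Lemmas 4 and 5 of Burushkina & Thomas, as well as the reflection argument in their Lemma 6. Compared with Reeve's proof of the band, counting volume replaces the martingale, Doob's inequality, and the limit over finite grids. The formula $\lambda=-\varepsilon/g'(4\varepsilon)$ replaces the saddle-point construction.

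The confidence bounds themselves are unchanged, so they are no tighter and need the same support assumptions. We also do not recover Reeve's local refinements of the DKW inequality, which Theorem 1 does not require.
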